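# Which Orders of Swaps Can Prevent Misattribution Between Populations? A Classification and a Lower Bound for Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear versions of the Kitagawa–Oaxaca–Blinder decomposition turn one population into another by a sequence of swaps. Each swap replaces either one component of the regression function or the distribution of one covariate given those not yet swapped. Quintero et al. (2025) observed that a component swap can report a change in outcomes given covariates when there is none. For discrete covariates, under a smoothness assumption, they proved that only components which ignore the covariate distribution avoid this misattribution. They left open the effect of averaging over orders of swaps.

We settle this question for every random order. Populations range over all positive continuous densities on a product of intervals and finite sets, and a component may depend on the density in any way. The impossibility result holds for all but exactly two families of random orders. For discrete covariates, the exceptional components are doubly robust scores in one family and conditional kernel scores in the other. The first family contains the fixed orders that place a component swap between covariate swaps. The second contains Kitagawa's symmetric average.

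With two or more covariates, the uniform average over all orders belongs to neither family. When the covariates are continuous, we also bound how much this average can help. If a component involves $s$ covariates and has finite worst-case misattribution, averaging reduces that misattribution by a factor of at most $3s+40$, in every dimension $d\ge2$. For $1\le s<d\le3s+2$, we construct components that approach the factor $3s+1$.

## 1 Introduction

**Motivating Examples.**

1. An analyst compares test scores in two school districts. Students with the same background score equally well in both, yet her decomposition reports that the return to parental education differs. She learns that the result depends on the order in which she exchanged the parts of one district's model for the other's. If she averages over all orders, can a well-chosen decomposition make the spurious term cancel?

2. A statistical agency explains a regional wage gap twice, once with each region as the reference, and publishes the midpoint. It has heard that a decomposition which adapts to the covariate distribution must sometimes report spurious effects. Does that warning apply to the midpoint?

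The Kitagawa–Oaxaca–Blinder (KOB) decomposition splits a gap in means into a part due to covariates $X$ and a part due to outcomes given covariates, $Y\mid X$ (Kitagawa, 1955; Oaxaca, 1973; Blinder, 1973). Quintero et al. (2025) extend it to nonlinear regression functions. They write each regression function as a sum of components, swap the components, and then swap the covariates. Standard choices of components, such as functional ANOVA (Hooker, 2007) and accumulated local effects (Apley and Zhu, 2020), can give nonzero $Y\mid X$ terms even when the two regression functions agree. The cause is that these components depend on the covariate distribution.

Those authors note that the order of swaps is arbitrary, and they leave averaging over orders for future work. Averaging could change their conclusion, because errors from different orders may cancel. We determine exactly when complete cancellation is possible.

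- **Classification.** A component that never misattributes must ignore the covariate distribution, unless the random order lies in one of two explicit families (Theorem 1). Each order in these families admits a counterexample. For discrete covariates we list all counterexamples (Theorem 2).
- **Lower bound.** Suppose there are $d\ge2$ continuous covariates, and a component involving $s$ of them has finite worst-case misattribution $m$. After uniform averaging, its worst-case misattribution is at least $m/(3s+40)$ (Theorem 3).
- **Matching construction.** The coefficient $3$ cannot be lowered (Theorem 4).

So the analyst, who has several covariates, cannot obtain a guarantee over all populations by averaging. The agency's midpoint is one of the exceptions.

Section 2 sets notation and reviews earlier work. Section 3 defines misattribution for a random order. Section 4 gives two examples and the classification. Section 5 states the quantitative bounds, and Section 6 concludes. The longer proofs are in the appendices.

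## 2 Related work and notation

### 2.1 Notation

The covariate space is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. Each $\mathcal X_j$ is either $[0,1]$ or a finite subset of $\mathbb R$ with at least two points. We call the setting *discrete* if $\mathcal X$ is finite and *continuous* if $\mathcal X=[0,1]^d$. Let $U=\bigotimes_jU_j$ be the uniform probability measure, and write $\langle h,g\rangle=\int hg\,dU$. Functions that agree almost everywhere are identified.

Let $\mathcal P$ be the set of strictly positive continuous probability densities with respect to $U$. The populations $H$ and $K$ have covariate densities $h,k\in\mathcal P$ and regression functions $f^H,f^K$. For $A\subseteq[d]=\{1,\dots,d\}$, we write $x_A$ for the coordinates in $A$ and $x_{-A}$ for the rest. The marginal density of $X_A$ is $k_A=\int k\,dU_{-A}$, so $k/k_A$ is the conditional density of $X_{-A}$ given $X_A$.

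### 2.2 Misattribution in the extended KOB decomposition

A functional decomposition writes $f=\sum_{S\subseteq[d]}\mathcal L(f,k,S)$. Fix $f$ and $S$, and put $\ell(k)=\mathcal L(f,k,S)$. We call any map $\ell:\mathcal P\to L^1(U)$ a *component*. It is *distribution-free* if $\ell(k)$ does not depend on $k$.

When $f^H=f^K=f$, the $Y\mid X$ term for $S$ should vanish. In the order used by Quintero et al. (2025), it equals
$$
\Delta(h,k)=\langle h,\ell(k)-\ell(h)\rangle .
$$
Their Corollary 1 shows that $\Delta\equiv0$ forces $\ell$ to be distribution-free, provided the setting is discrete and $\ell$ has bounded continuous second derivatives (their Assumption 1). Their Conjecture 2 is the continuous analogue.

### 2.3 Averaging over reference groups and orders

Kitagawa (1955) and Reimers (1983) give the two reference groups equal weight, and Cotton (1988) weights them by size. Shorrocks (2013) averages over all orders, as in the Shapley value. Budhathoki et al. (2021) apply such averages to the mechanisms of a fixed causal graph, and Koh (2026) applies them to gaps in means under general prediction models. Quintero et al. (2026) show that changing the reference group can reverse conclusions, and caution that averaging hides such reversals. To our knowledge, no earlier work determines which averages allow a distribution-dependent component to avoid misattribution.

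### 2.4 Doubly robust scores and kernel scores

The two kinds of exceptional component are known from other problems. A *doubly robust score* has the correct mean when either of two working models is correct. The standard example is augmented inverse probability weighting (Robins et al., 1994), and Chernozhukov et al. (2022) relate the property to affine dependence on each working model.

*Kernel scores* are scoring rules with quadratic entropy, and their divergences are symmetric (Gneiting and Raftery, 2007; Waghmare and Ziegel, 2025). That such symmetry characterizes quadratics underlies Diewert's (1976) quadratic lemma and is known for Bregman divergences (Boissonnat et al., 2010). Theorem 2 adapts these ideas. Our main contributions are the proof that no other random order admits an exception, and the quantitative bounds.

## 3 Decompositions with a random order of swaps

There are $2^d$ component swaps and $d$ covariate swaps. After swapping covariates $1,\dots,j$, Quintero et al. (2025) draw $X_{j+1:d}$ from $H$ and draw the other covariates conditionally from $K$. We apply this rule to every order. Thus, if $A$ is the set of covariates *not yet* swapped, the current covariate density is the hybrid $h_Ak/k_A$.

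Each swap is credited with the change it causes in the mean of the current regression function under the current density. These credits sum to $\mathbb E_K[Y]-\mathbb E_H[Y]$ in every order, and so do their averages over orders.

**Definition 1.** Draw an order from a fixed distribution. The *pending set* of a component is the set $A$ of covariates swapped after it. Let $w=(w_A)_{A\subseteq[d]}$ be the law of this set, and define
$$
T_kh=\sum_{A\subseteq[d]}w_A\,h_A\frac{k}{k_A},\qquad
\Delta_w(h,k)=\langle T_kh,\ell(k)-\ell(h)\rangle .
$$
When $f^H=f^K$, the average credit of the component is $\Delta_w(h,k)$.

**Definition 2.** A component *never misattributes* under $w$ if $\Delta_w(h,k)=0$ for all $h,k\in\mathcal P$. The law $w$ is *rigid* if every such component is distribution-free.

The original order has $w_{[d]}=1$. Kitagawa's symmetric average has $w_\emptyset=w_{[d]}=1/2$. The uniform average over all orders has
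$$
w_A=\frac{|A|!\,(d-|A|)!}{(d+1)!}. \tag{1}
$$

The original order needs only a short argument, which we use throughout. Define its worst-case misattribution by $m(\ell)=\sup_{h,k\in\mathcal P}|\Delta(h,k)|$.

**Proposition 1 (Original order).** *For all $k,k'\in\mathcal P$, we have $\|\ell(k)-\ell(k')\|_\infty\le2m(\ell)$. In particular, the original order is rigid.*

*Proof.* For every $h\in\mathcal P$,
$$
\langle h,\ell(k)-\ell(k')\rangle=\Delta(h,k)-\Delta(h,k').
$$
If $m(\ell)<\infty$, the functions $2m(\ell)\pm(\ell(k)-\ell(k'))$ therefore have nonnegative integral against every positive continuous function. So they are nonnegative almost everywhere. ∎

This proves the conjectured continuous analogue, with no regularity assumption. The argument does not extend to a general $w$, because the density $T_kh$ changes with $k$.

## 4 Orders that allow dependence on the covariate distribution

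### 4.1 Examples that never misattribute

For $i\notin A$, write $\mu_k(x_A)=\mathbb E_K[X_i\mid X_A=x_A]$.

**Example 1 (A fixed, interleaved order).** Let $w_A=1$, where $\emptyset\ne A\ne[d]$. Choose $i\notin A$ and set
$$
\ell(k)(x)=\frac{x_i-\mu_k(x_A)}{k_A(x_A)}+\int\mu_k\,dU .
$$
The slope in $x_i$ is $1/k_A$, so $\ell$ depends on $k$. Under the hybrid $h_Ak/k_A$, the mean of $\ell(k)$ is $\int\mu_k\,dU$. The mean of $\ell(h)$ is $\int(\mu_k-\mu_h)\,dU+\int\mu_h\,dU$, which is the same. Hence $\Delta_w\equiv0$.

**Example 2 (An equally weighted average).** Let $w_A=1/2$. Suppose that, for some $i\notin A$, every other possible pending set contains $A\cup\{i\}$. Set $\ell(k)(x)=(x_i-\mu_k(x_A))^2$, which depends on $k$. Then
$$
\ell(k)-\ell(h)=(\mu_h-\mu_k)(2x_i-\mu_h-\mu_k).
$$
Under $T_kh$, the conditional mean of $X_i$ given $X_A$ is $(\mu_h+\mu_k)/2$. Hence $\Delta_w\equiv0$.

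Taking $A=\emptyset$ in Example 2 covers Kitagawa's average. The component is then quadratic in $k$, so in the discrete setting it satisfies Assumption 1 of Quintero et al. (2025). Their Corollary 1 therefore does not extend to this average.

Both examples fit inside complete decompositions when $A\cup\{i\}\subseteq S\ne[d]$. Start from any distribution-free decomposition, add $\ell(k)$ to the component for $S$, and subtract it from the component for $[d]$. If these two components are swapped consecutively, no component misattributes.

### 4.2 Which random orders are rigid?

The two examples cover every law that is not rigid. Let $\mathcal W=\{A:w_A>0\}$.

**Theorem 1 (Classification).** *A law $w$ fails to be rigid if and only if one of the following holds.*

*(a) $\mathcal W=\{A\}$ for some $A$ with $\emptyset\ne A\ne[d]$.*

*(b) Some $A$ has $w_A=1/2$ and is a proper subset of $B=\bigcap_{A'\in\mathcal W\setminus\{A\}}A'$.*

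See Appendix A.1 for the proof. Its main step splits the single equation $\Delta_w=0$ into one constraint for each pending set, by viewing the hybrids as rational functions with distinct poles.

**Corollary 1.** *The uniform average over all orders is rigid if and only if $d\ge2$. The reference-group average with $w_\emptyset=\alpha$ and $w_{[d]}=1-\alpha$ is rigid if and only if $\alpha\ne1/2$.*

*Proof.* Condition (a) fails for both laws. Under (1), the empty set is in $\mathcal W$, so (b) can hold only with $A=\emptyset$. That set has weight $1/(d+1)$, and (b) holds exactly when $d=1$. For the second law, (b) holds exactly when $\alpha=1/2$. ∎

### 4.3 The discrete setting

With discrete covariates we can list every exceptional component. Write $y=x_A$ and $p(y)=K(X_A=y)$. In case (a) let $z=x_{-A}$, and in case (b) let $z=x_{B\setminus A}$. Let $q(z\mid y)$ be the conditional probability of $z$ given $y$ under $K$.

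**Theorem 2 (Exceptional components).** *Let $\mathcal X$ be finite.*

*In case (a), $\ell$ never misattributes if and only if, for some real array $c$, it is the doubly robust score*
$$
\ell(k)(y,z)=\sum_{y',z'}c(y,y',z')\,q(z'\mid y')
+\sum_{y'}\frac{p(y')}{p(y)}\Big[c(y',y,z)-\sum_{z'}c(y',y,z')\,q(z'\mid y)\Big]. \tag{2}
$$
*Such a component is bounded uniformly in $k$ only if it is distribution-free.*

*In case (b), $\ell$ never misattributes if and only if, for some function $\ell_0$ and symmetric matrices $c_y$, it is the conditional kernel score*
$$
\ell(k)(x)=\ell_0(x)+\sum_{z'}c_y(z,z')\,q(z'\mid y)-\frac12\sum_{z',z''}c_y(z',z'')\,q(z'\mid y)\,q(z''\mid y). \tag{3}
$$
*The matrices $c_y$ need not be definite.*

See Appendix A.2 for the proof.

Quintero et al. (2025) state that their results hold for every fixed order. Their Assumption 1 implies boundedness, so Theorem 2 confirms this for their Corollary 1. The assumption is unnecessary in the original order, but it cannot be dropped for interleaved orders.

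## 5 How much can averaging reduce misattribution?

Rigidity rules out exact cancellation, but it leaves room for averaging to make misattribution negligible. We now bound the possible gain. Let $w$ be the uniform average (1), and set
$$
\bar m(\ell)=\sup_{h,k\in\mathcal P}|\Delta_w(h,k)| .
$$
Proposition 1 gives $\bar m(\ell)\le2m(\ell)$.

**Theorem 3 (Lower bound).** *Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $S\subseteq[d]$ have size $s$. Suppose that each $\ell(k)$ is a function of $x_S$ and that $m(\ell)<\infty$. Then*
$$
\bar m(\ell)\ \ge\ \frac{m(\ell)}{3s+40}.
$$

See Appendix B for the proof. The component may depend on the whole joint density, even discontinuously, yet the bound does not involve $d$. For main effects and pairwise interactions, averaging gains at most an absolute constant.

**Theorem 4 (Matching construction).** *Let $\mathcal X=[0,1]^d$ and $1\le s=|S|<d$. Put $\gamma=3$ if $d\le3s+2$, and $\gamma=2$ otherwise. For every $\delta>0$ there is a component $\ell$, with each $\ell(k)$ a function of $x_S$, such that*
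$$
\gamma s+1\le m(\ell)<\infty\qquad\text{and}\qquad\bar m(\ell)\le1+\delta .
$$
*The map $k\mapsto\ell(k)$ is continuous in the supremum norm.*

See Appendix C for the proof. As in Section 4.1, subtracting $\ell$ from the component for $[d]$ gives a complete decomposition.

Together, the theorems show that the largest possible gain for a component involving $s\ge1$ covariates has order $s$ in every dimension $d>s$. Its supremum over dimensions lies between $3s+1$ and $3s+40$.

## 6 Conclusion

We determined the random orders to which the impossibility result of Quintero et al. (2025) extends. With at least two covariates, it extends to the average over all orders. For continuous covariates and finite worst-case misattribution, that average gains at most a factor $3s+O(1)$, and the coefficient $3$ is optimal. The exceptions are the interleaved fixed orders and a family of equally weighted averages that includes Kitagawa's.

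Our results concern worst cases over all of $\mathcal P$, and smaller families of populations may allow more cancellation. They also use hybrids whose conditioning follows the order of swaps. If one instead fixes a factorization whose first factor is the marginal of $X_d$, uniform averaging gives $X_d$ the density $(h_d+k_d)/2$. The calculation in Example 2 then yields an exception. We have not classified the exceptions under that convention, nor found the analogue of Theorem 3 for discrete covariates.

## Appendix A: The classification

### A.1 Proof of Theorem 1

We first show that the contributions of different pending sets can be separated.

**Lemma 1.** *Let $\theta_A\in L^1(U)$ for each $A\subseteq[d]$. If $\sum_A\langle k/k_A,\theta_A\rangle=0$ for all $k\in\mathcal P$, then each $\theta_A$ is a function of $x_A$.*

*Proof.* Rescaling $k$ leaves every $k/k_A$ unchanged. By approximation and dominated convergence, the hypothesis thus holds for every measurable $k$ that is bounded above and away from zero.

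Let $E=\prod_jE_j$ be a measurable box with $0<U_j(E_j)<1$ for all $j$. For $t\in(0,1)^d$, let $\rho_j$ be the density on $\mathcal X_j$ that is constant on $E_j$ and on its complement and gives $E_j$ mass $t_j$. Put $t_{-A}=\prod_{j\notin A}t_j$ and $\rho_{-A}=\prod_{j\notin A}\rho_j$. For $u>0$, the function $k=(1+u\mathbf 1_E)\prod_j\rho_j$ satisfies
$$
\frac{k}{k_A}=\rho_{-A}\Big[1+\frac{u}{1+ut_{-A}}\,\mathbf 1_{E_A}\big(\mathbf 1_{E_{-A}}-t_{-A}\big)\Big].
$$

For a dense set of $t$, the $2^d$ numbers $t_{-A}$ are distinct. The functions $u/(1+ut_{-A})$ then have distinct poles, so they and the constant function are linearly independent. Hence, for each $A$,
$$
\big\langle\rho_{-A}\mathbf 1_{E_A}(\mathbf 1_{E_{-A}}-t_{-A}),\,\theta_A\big\rangle=0 .
$$
By continuity this also holds at $t_j=U_j(E_j)$, where every $\rho_j$ equals $1$. There it says that $\theta_A-\int\theta_A\,dU_{-A}$ integrates to zero over $E$. Up to a null set, every measurable box is a finite disjoint union of such boxes $E$. Therefore $\theta_A=\int\theta_A\,dU_{-A}$ almost everywhere. ∎

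The next lemma compares the constraints from two pending sets.

**Lemma 2.** *Suppose $\Delta_w\equiv0$. Let $A,A'\in\mathcal W$ with $A\not\subseteq A'$. Then $\ell(h)-\ell(h')$ is a function of $x_A$ for all $h,h'\in\mathcal P$.*

*Proof.* Take $g\in\mathcal P$ and a rational $t\in(0,1)$. Put
$$
h^t=(1-t)h+tg,\qquad\psi_t=\ell(h^t)-\ell(h),\qquad\psi=\ell(g)-\ell(h).
$$
For fixed $k$, the quantity $\langle T_kh,\ell(h)\rangle=\langle T_kh,\ell(k)\rangle$ is affine in $h$. Lemma 1 therefore applies to
$$
\theta_C=w_C\big[h^t_C\,\ell(h^t)-(1-t)h_C\,\ell(h)-tg_C\,\ell(g)\big]
=w_C\big[h^t_C\psi_t-tg_C\psi\big].
$$
Write $r_C=g_C/h_C$ and $\varphi_r(t)=tr/(1-t+tr)$. Dividing by $w_Ch^t_C$ shows that
$$
\psi_t-\varphi_{r_C}(t)\,\psi\ \text{ is a function of }x_C\text{, for every }C\in\mathcal W. \tag{4}
$$

Fix $i\notin A$ and $j\in A\setminus A'$. Given $(x,x_i',x_j')$, let $x^i$, $x^j$ and $x^{ij}$ be $x$ with the indicated coordinates replaced. Evaluate $\psi_t(x)-\psi_t(x^i)-\psi_t(x^j)+\psi_t(x^{ij})$ by (4), once with $C=A$ and once with $C=A'$. For almost every $(x,x_i',x_j')$ and all rational $t$, we obtain
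$$
\begin{aligned}
&\varphi_{r_A(x)}(t)\,[\psi(x)-\psi(x^i)]-\varphi_{r_A(x^j)}(t)\,[\psi(x^j)-\psi(x^{ij})]\\
&\quad=\varphi_{r_{A'}(x)}(t)\,[\psi(x)-\psi(x^j)]-\varphi_{r_{A'}(x^i)}(t)\,[\psi(x^i)-\psi(x^{ij})].
\end{aligned}
$$
In the variable $u=t/(1-t)$ we have $\varphi_r=ru/(1+ru)$, with a pole at $-1/r$. So these functions are linearly independent for distinct $r>0$. It follows that $\psi(x)=\psi(x^i)$ whenever
$$
r_A(x)\notin\{r_A(x^j),\,r_{A'}(x),\,r_{A'}(x^i)\}. \tag{5}
$$

Now let $g$ range over the countable family $g(x)\propto e^{\beta x_j}$ with $\beta$ rational. Then $g_A=g$ and $g_{A'}=1$. If $x_j\ne x_j'$, the ratio $g(x)/g(x^j)$ is strictly monotone in $\beta$. Also, $\log g(x)$ is strictly concave in $\beta$. Thus (5) fails for at most five values of $\beta$.

For almost every $(x,x_i',x_j')$ with $x_j\ne x_j'$, we can therefore choose one $\beta$ that works for both $h$ and $h'$. Subtracting the two conclusions shows that $\ell(h)-\ell(h')$ takes the same value at $x$ and $x^i$. For each $x_j$, the set $\{x_j'\ne x_j\}$ has positive measure. By Fubini's theorem, $\ell(h)-\ell(h')$ does not depend on $x_i$. This holds for every $i\notin A$. ∎

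*Proof of Theorem 1.* Examples 1 and 2 show that laws satisfying (a) or (b) are not rigid. Conversely, suppose that $\Delta_w\equiv0$ and that $\ell$ is not distribution-free. By Proposition 1, $\Delta\not\equiv0$.

The hybrid $h_Ak/k_A$ has marginal $h_A$. So if $\ell(k)-\ell(h)$ is a function of $x_A$, we may replace this hybrid by $h$ in $\Delta_w$. By Lemma 2, we may do so for every $A\in\mathcal W$, except possibly one that is contained in all the others. Since $\Delta\not\equiv0$, such a least set exists. Call it $A$, and let $\alpha=w_A$. Then
$$
\Big\langle\alpha\,h_A\frac{k}{k_A}+(1-\alpha)h,\ \ell(k)-\ell(h)\Big\rangle=0\qquad\text{for all }h,k\in\mathcal P. \tag{6}
$$

Suppose $\alpha=1$. The left side of (6) equals $\Delta(h,k)$ if $A=[d]$, and $-\Delta(k,h)$ if $A=\emptyset$. Both cases contradict $\Delta\not\equiv0$, so (a) holds.

Suppose $\alpha<1$. Write $h=pq$ and $k=p'q'$, where $p,p'$ are marginals of $X_A$ and $q,q'$ are conditionals given $X_A$. These four factors vary freely, and (6) becomes
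$$
\alpha\langle pq',\ell(p'q')\rangle+(1-\alpha)\langle pq,\ell(p'q')\rangle=\langle\alpha pq'+(1-\alpha)pq,\ \ell(pq)\rangle. \tag{7}
$$
Setting $q=q'$ shows that $\langle pq',\ell(p'q')\rangle$ does not depend on $p'$. By (7), neither does $\langle pq,\ell(p'q')\rangle$. Since $pq$ ranges over $\mathcal P$,
$$
\ell(p'q')\ \text{ does not depend on }p'. \tag{8}
$$

Put $\tilde k=pq'$ and $\psi=\ell(k)-\ell(h)=\ell(\tilde k)-\ell(h)$. Applying (6) to $(h,\tilde k)$ and to $(\tilde k,h)$ gives
$$
\alpha\langle\tilde k,\psi\rangle+(1-\alpha)\langle h,\psi\rangle=0,\qquad
(1-\alpha)\langle\tilde k,\psi\rangle+\alpha\langle h,\psi\rangle=0 .
$$
If $\alpha\ne1/2$, these equations force $\Delta(h,k)=\langle h,\psi\rangle=0$ for all $h,k$. Hence $\alpha=1/2$.

Finally, by Lemma 2, $\psi$ is a function of $x_{A'}$ for every $A'\in\mathcal W\setminus\{A\}$, and hence a function of $x_B$. If $A=B$, we could replace the remaining hybrid in (6) by $h$, again giving $\Delta\equiv0$. So $A\subsetneq B$, and (b) holds. ∎

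### A.2 Proof of Theorem 2

In this subsection we index populations by their mass functions, and $\langle\cdot,\cdot\rangle$ denotes the corresponding expectation.

**Case (a).** Let $\ell^c$ be the component (2), and set
$$
G^c(p,q)=\sum_{y,y',z'}p(y)\,c(y,y',z')\,q(z'\mid y').
$$
Under $p'q$, the two terms of $\ell^c(pq)$ have means $G^c(p',q)$ and $0$. Under $pq'$, they have means $G^c(p,q)$ and $G^c(p,q')-G^c(p,q)$. So $(\ell^c,G^c)$ satisfies
$$
\langle p'q,\ell(pq)\rangle=G(p',q),\qquad\langle pq',\ell(pq)\rangle=G(p,q'). \tag{9}
$$
In particular $\langle pq',\ell^c(p'q')\rangle=\langle pq',\ell^c(pq)\rangle$, which says that $\Delta_w\equiv0$.

Conversely, suppose $\langle pq',\ell(p'q')\rangle=\langle pq',\ell(pq)\rangle$ for all four factors. Setting $q=q'$, or $p'=p$, gives (9) with $G(p,q)=\langle pq,\ell(pq)\rangle$. By (9), $G$ is affine in each argument. The constraints $\sum_yp(y)=1$ and $\sum_zq(z\mid y)=1$ absorb the terms of lower degree, so $G=G^c$ for some $c$.

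Now put $e=\ell(pq)-\ell^c(pq)$. By (9), $e$ has mean zero under every $pq'$, so it is a function of $y$. It also has mean zero under every $p'q$, so $e=0$.

For the claim about boundedness, (2) gives
$$
\ell(k)(y,z)-\ell(k)(y,z')=\sum_{y'}\frac{p(y')}{p(y)}\,[c(y',y,z)-c(y',y,z')].
$$
This is bounded in $p$ only if every bracket with $y'\ne y$ vanishes. In that case it does not depend on $k$, so every $\ell(k)-\ell(h)$ is a function of $x_A$. Then $\Delta=\Delta_w\equiv0$, and Proposition 1 applies.

**Case (b).** Suppose $\Delta_w\equiv0$, and subtract from $\ell$ its value $\ell_0$ at the uniform distribution. By Lemma 2, each $\ell(k)$ is now a function of $x_B=(y,z)$. By (8), whose derivation used only (6) and $\alpha<1$, it is unchanged when the marginal of $X_A$ changes.

Fix $y$. Let $e_k=\ell(k)(y,\cdot)$, and let $q_k$ be the vector of conditional probabilities of $z$ given $y$ under $K$. Varying the marginal of $X_A$ under $H$ in (6) gives
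$$
(q_h+q_k)^\top(e_k-e_h)=0\qquad\text{for all }h,k. \tag{10}
$$
With $v_k=e_k+(q_k^\top e_k)\mathbf 1$, this reads $q_h^\top v_k=q_k^\top v_h$. Letting $q_h$ run through a basis shows that $v_k=c_yq_k$ for a fixed matrix $c_y$. The same identity then shows that $c_y$ is symmetric. Since $q_k^\top v_k=2q_k^\top e_k$, we get
$$
e_k=c_yq_k-\tfrac12(q_k^\top c_yq_k)\mathbf 1,
$$
which is (3).

Conversely, substitution shows that this $e_k$ satisfies (10). Averaging (10) over $y$ under $H$ gives $\Delta_w\equiv0$. ∎

## Appendix B: Proof of Theorem 3

Write $m=m(\ell)$ and $\varepsilon=\bar m(\ell)$. If $s=0$, then $\Delta_w=\Delta$ and the claim is immediate. We prove that $m\le(3s+37)\varepsilon$ for $s\ge2$. The case $s=1$ follows by adding a second covariate to $S$, which gives the constant $43=3+40$.

Subtract from $\ell$ its value at the uniform density. By Proposition 1, we then have $\|\ell(k)\|_\infty\le2m$ for all $k$.

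Under (1), $|A\cap D|$ is uniform on $\{0,\dots,|D|\}$ for every set $D$. For $D\subseteq S$, let $v_D=\Pr(A\cap S=D)$, and put $a=v_\emptyset=1/(s+1)$.

We will construct a function $c$ that does not depend on the population, and write
$$
\Delta(h,k)=\langle h,\ell(k)-c\rangle-\langle h,\ell(h)-c\rangle .
$$
Lemma 4 bounds the first term, and Lemma 6 bounds the second.

### B.1 Ranked lists of densities

Regions of negligible probability can still determine the conditionals in a hybrid. We track them with ranked lists, in the manner of the lexicographic probabilities of Blume et al. (1991).

A *list* is a finite sequence $J=(g^1,\dots,g^r)$ of bounded measurable densities, with $g^r$ bounded away from zero. Define
$$
T_Jh=\sum_Aw_A\,h_A\frac{g^i}{g^i_A},
$$
where $i=i(A,x_A)$ is the first index with $g^i_A(x_A)>0$. This operator is a contraction on $L^1$, and $T_Jg^1=g^1$. We identify $k\in\mathcal P$ with the list $(k)$.

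**Lemma 3.** *The map $\ell$ extends to all lists so that each $\ell(J)$ is a weak-star limit in $L^\infty$ of values $\ell(k)$ with $k\in\mathcal P$. Moreover, for all lists $J=(g^1,\dots)$ and $J'$,*
$$
\big|\langle T_{J'}g^1,\ \ell(J')-\ell(J)\rangle\big|\le\varepsilon. \tag{11}
$$

*Proof.* Let $k^\eta$ be the density proportional to $\sum_i\eta^ig^i$. As $\eta\to0$, we have $k^\eta\to g^1$ in $L^1$, and each $k^\eta/k^\eta_A$ converges almost everywhere to the conditional used in $T_J$. By Scheffé's lemma, $T_{k^\eta}h\to T_Jh$ in $L^1$ for every density $h$.

Each $k^\eta$ is in turn an almost everywhere limit of members of $\mathcal P$ that are uniformly bounded above and away from zero. Their operators converge to $T_{k^\eta}$ in the same sense. All these operators are contractions and $L^1$ is separable. So a diagonal argument gives $k^n\in\mathcal P$ with $k^n\to g^1$ in $L^1$ and $T_{k^n}\to T_J$ strongly.

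Pass to a subsequence along which $\ell(k^n)$ converges weak-star, and call the limit $\ell(J)$. If $J\in\mathcal P$, use the constant sequence. If $(k'^n)$ is the sequence chosen for $J'$, then $T_{k'^n}k^n\to T_{J'}g^1$ in $L^1$. Thus (11) is the limit of $|\Delta_w(k^n,k'^n)|\le\varepsilon$. ∎

In particular, each $\ell(J)$ is a function of $x_S$ bounded by $2m$. We refer to (11) as the inequality for the pair $(J,J')$.

If all entries of $J$ depend only on $x_S$, then the $S$-marginal of $T_Jh$ is
$$
\sum_{D\subseteq S}v_D\,h_D\frac{g^i}{g^i_D},\qquad i=i(D,x_D). \tag{12}
$$
This is an $L^1$ contraction applied to $h_S$.

### B.2 A bound on each cell

Divide $[0,1]^S$ into $n^s$ equal cubes, called *cells*. A cell $Z$ is a product of $s$ intervals, called its *sides*. Let $u_Z=n^s\mathbf 1\{x_S\in Z\}$, and write $\ell(J)[Z]=\langle u_Z,\ell(J)\rangle$.

By (11), any two lists beginning with $u_Z$ give values $\ell(J)[Z]$ within $\varepsilon$ of each other. Let $c(Z)$ be the midpoint of the range of these values. Then
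$$
|\ell(J)[Z]-c(Z)|\le\varepsilon/2\qquad\text{whenever $J$ begins with }u_Z. \tag{13}
$$
We regard $c$ as a step function on $\mathcal X$. It depends on $n$ and is bounded by $2m$.

Below, $o(1)$ refers to $n\to\infty$ with $d$, $m$ and the given densities $h,k$ fixed. It is uniform over all choices of cells. We write $\approx$ when the $S$-marginals of two densities differ by $o(1)$ in $L^1$. Replacing one by the other in (11) costs $o(1)$.

**Lemma 4.** *For each $k\in\mathcal P$, uniformly over cells $Z$,*
$$
|\ell(k)[Z]-c(Z)|\le(3s+5.5)\,\varepsilon+o(1). \tag{14}
$$
*Consequently, for every $n$, every list $J$ and every cell $Z$,*
$$
|\ell(J)[Z]-c(Z)|\le8(s+1)\,\varepsilon. \tag{15}
$$

*Proof.* Regard $g=k_S$ as a density on $\mathcal X$. Put $g'=(1-n^{-1/2})g+n^{-1/2}u_Z$, and consider the lists $J=(u_Z,g)$ and $J'=(g')$. We claim that
$$
T_{J'}k\approx g,\qquad T_Jk\approx T_Jg'\approx au_Z+(1-a)g,\qquad T_{J'}u_Z\approx ag+(1-a)u_Z. \tag{16}
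$$
In (12), the term $D=\emptyset$ is $a$ times the first entry of the list, and $g'\approx g$. For $D\ne\emptyset$, consider the slab $\{x_D\in Z_D\}$, which has mass $o(1)$ under both $g$ and $g'$. Off the slab, both lists use the conditional of $g$. On the slab, the conditional of $g'$ gives the conditional of $u_Z$ weight at least
$$
\frac{n^{|D|-1/2}}{n^{|D|-1/2}+\max g}=1-o(1).
$$
These facts prove (16).

Let $\xi=\langle u_Z,\ell(J)-\ell(J')\rangle$ and $\zeta=\langle g,\ell(J)-\ell(J')\rangle$. The pairs $(J',J)$ and $(J,J')$ give
$$
|a\xi+(1-a)\zeta|\le\varepsilon+o(1),\qquad|(1-a)\xi+a\zeta|\le\varepsilon+o(1).
$$
Eliminating $\xi$ yields $(1-2a)|\zeta|\le\varepsilon+o(1)$, so $|\zeta|\le\frac{s+1}{s-1}\varepsilon+o(1)$. The pair $(k,J')$ gives $|\langle g,\ell(J')-\ell(k)\rangle|\le\varepsilon+o(1)$. Hence
$$
|\langle g,\ell(J)-\ell(k)\rangle|\le\frac{2s}{s-1}\,\varepsilon+o(1).
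$$
Multiplying the inequality for $(k,J)$ by $s+1$ now gives
$$
|\ell(J)[Z]-\ell(k)[Z]|\le\Big(s+1+\frac{2s^2}{s-1}\Big)\varepsilon+o(1)\le(3s+5)\,\varepsilon+o(1).
$$
With (13), this proves (14).

Apply (14) to two densities and let $n\to\infty$. Cell averages converge in $L^1$, so $\|\ell(k)-\ell(k')\|_\infty\le(6s+11)\varepsilon$. This bound passes to weak-star limits, and so holds for any two lists. Comparing an arbitrary list with one that begins with $u_Z$ gives (15), because $6s+11.5\le8(s+1)$ for $s\ge2$. ∎

### B.3 The mean of a component in its own population

To bound the second term without a further factor of $s$, we test $\ell$ on many cells at once. A *fan* at $Z$ is a family of cells $(Y_D)_{D\subseteq S}$ with the following properties for each $j\in S$:

- If $j\in D$, then $Y_D$ has the same $j$th side as $Z$.
- The $j$th sides of the cells $Y_D$ with $j\notin D$ differ from one another and from that of $Z$.

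Thus $Y_S=Z$, and for $D\ne D'$ the cells $Y_D$ and $Y_{D'}$ share exactly the sides in $D\cap D'$.

**Lemma 5.** *Given a fan, let $J$ list the densities $u_{Y_D}$ in nondecreasing order of $|D|$, followed by the uniform density. Then*
$$
\sum_{D\subseteq S}v_D\,|\ell(J)[Y_D]-c(Y_D)|\le29.5\,\varepsilon .
$$

*Proof.* Call $D$ *small* if $|D|\le s-3$. The other sets have total weight $3/(s+1)$, so by (15) they contribute at most $24\varepsilon$. If there are no small sets, we are done.

Otherwise, consider all lists obtained from $J$ by permuting the entries indexed by small sets. Let $M$ be the maximum of $|\ell(I)[Y_D]-c(Y_D)|$ over these lists $I$ and small sets $D$.

Fix such an $I$ and $D$. In (12) for $T_Iu_{Y_D}$, the term indexed by $C\subseteq S$ is $v_Cu_Y$, where $Y$ is the first cell in $I$ that shares the sides in $C$ with $Y_D$. This cell comes no later than $Y_D$, so its index is small. It is $Y_D$ itself unless $C\subseteq D$, and the sets $C\subseteq D$ have total weight $1/(s-|D|+1)\le1/4$.

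Let $I'$ be $I$ with $u_{Y_D}$ moved to the front. The pair $(I',I)$ gives
$$
\tfrac34\,\big|\ell(I)[Y_D]-\ell(I')[Y_D]\big|\le\varepsilon+\tfrac14\cdot2M .
$$
By (13), it follows that $M\le\tfrac12\varepsilon+\tfrac43\varepsilon+\tfrac23M$. So $M\le5.5\,\varepsilon$, which bounds the contribution of the small sets. ∎

**Lemma 6.** *For each $h\in\mathcal P$, we have $|\langle h,\ell(h)-c\rangle|\le31.5\,\varepsilon+o(1)$.*

*Proof.* Let $h^Z$ be $h$ conditioned on $x_S\in Z$, and let $I_Z$ be the list $(h^Z,1)$. Since $h$ is positive and uniformly continuous, $h^Z\approx u_Z$.

Take any fan at $Z$, and let $J$ be its list from Lemma 5. The first cell in $J$ that shares the sides in $D$ with $Z$ is $Y_D$. So (12) gives $T_Jh^Z\approx\sum_Dv_Du_{Y_D}$. By Lemma 5 and the inequality for $(I_Z,J)$, every fan at $Z$ satisfies
$$
\Big|\Big\langle\sum_Dv_Du_{Y_D},\ \ell(I_Z)-c\Big\rangle\Big|\le30.5\,\varepsilon+o(1). \tag{17}
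$$

Next we show that $T_hh^Z$ is close to an average over fans. Let $\tilde h$ be $h$ averaged over the $n^d$ cubes of the full grid. Then $h/\tilde h\to1$ uniformly, so $T_hh^Z\approx T_{\tilde h}\tilde h^Z$. Every hybrid in $T_{\tilde h}\tilde h^Z$ is a step function. Grouping the hybrids by $D=A\cap S$, we can write its $S$-marginal as
$$
\sum_Dv_D\sum_Y\nu_D(Y)\,u_Y ,
$$
where $\nu_D$ is a probability distribution on the cells that share the sides in $D$ with $Z$.

All conditional densities of $\tilde h$ are at most $\max h/\min h$. So under $\nu_D$, a side outside $D$ equals any given interval with probability $O(1/n)$. Independent draws $Y_D\sim\nu_D$ therefore form a fan with probability $1-O(1/n)$. Averaging (17) over these draws, and using the boundedness of $\ell(I_Z)-c$ on the remaining event, gives
$$
|\langle T_hh^Z,\ \ell(I_Z)-c\rangle|\le30.5\,\varepsilon+o(1).
$$

The inequality for $(I_Z,h)$ lets us replace $\ell(I_Z)$ by $\ell(h)$ at a cost of $\varepsilon$. Finally, average over $Z$ with weights $H(X_S\in Z)$. The densities $T_hh^Z$ average to $T_hh=h$, which proves the lemma. ∎

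*Proof of Theorem 3.* Fix $h,k\in\mathcal P$. Since $h\approx\sum_ZH(X_S\in Z)\,u_Z$, inequality (14) gives
$$
|\langle h,\ell(k)-c\rangle|\le(3s+5.5)\,\varepsilon+o(1).
$$
Combining this with Lemma 6 and letting $n\to\infty$ yields $|\Delta(h,k)|\le(3s+37)\varepsilon$. Now take the supremum over $h$ and $k$. ∎

## Appendix C: Proof of Theorem 4

Put $b=\gamma-2\in\{0,1\}$ and $\rho=(s+1)/(d+1)$. The choice of $\gamma$ ensures that $\gamma\rho\ge b$. For small $\eta>0$, let
$$
E=\{x:x_j\le\eta\text{ for all }j\in S\},\qquad\theta(k)=\max\{0,\ 1-2\|k-1\|_\infty\},
$$
and define
$$
\ell(k)=\theta(k)\,\big[\gamma(s+1)\mathbf 1_E-1\big]+(1-\theta(k))\,b\,K(E).
$$
This component is a function of $x_S$, uniformly bounded, and continuous in $k$. Call $k$ *flat* if $\theta(k)>0$. A flat density lies between $1/2$ and $3/2$.

**The original order.** Take $k=1$ and let $H(E)\to1$. Then $h$ is eventually not flat, and
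$$
\Delta(h,1)=\gamma(s+1)H(E)-1-bH(E)\longrightarrow\gamma s+1 .
$$
Hence $m(\ell)\ge\gamma s+1$.

**The average over all orders.** With $v=(s+1)\langle T_kh,\mathbf 1_E\rangle$, we have
$$
\Delta_w(h,k)=(\theta(k)-\theta(h))(\gamma v-1)+(1-\theta(k))\,bK(E)-(1-\theta(h))\,bH(E).
$$
We show that $|\Delta_w(h,k)|\le1+O(\eta)$, uniformly in $h$ and $k$.

*Case 1: neither density is flat.* Then $\Delta_w=b(K(E)-H(E))$, which lies in $[-1,1]$.

*Case 2: $k$ is flat.* Then $K(E)=O(\eta)$. Every hybrid with $S\not\subseteq A$ gives $E$ mass at most $3\eta$. The other hybrids have total weight $1/(s+1)$ and give $E$ mass $H(E)$. So $v=H(E)+O(\eta)$. If $h$ is also flat, then $\Delta_w=\theta(h)-\theta(k)+O(\eta)$. Otherwise,
$$
\Delta_w=\theta(k)\,(2H(E)-1)-(1-\theta(k))\,bH(E)+O(\eta).
$$
In both cases the main term lies in $[-1,1]$.

*Case 3: only $h$ is flat.* Every hybrid with $A\cap S\ne\emptyset$ gives $E$ mass at most $3\eta/2$. The other hybrids have total weight $1/(s+1)$, and the hybrid $k$, from $A=\emptyset$, carries a fraction $\rho$ of this weight. So $v=\rho K(E)+(1-\rho)v'+O(\eta)$ for some $v'\in[0,1]$. Therefore
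$$
-\Delta_w=\theta(h)\big[(\gamma\rho-b)K(E)+\gamma(1-\rho)v'-1\big]-(1-\theta(h))\,bK(E)+O(\eta).
$$
The coefficients $\gamma\rho-b$ and $\gamma(1-\rho)$ are nonnegative and sum to $2$. Hence the bracket lies in $[-1,1]$, and so does the main term.

Taking $\eta$ small enough gives $\bar m(\ell)\le1+\delta$. ∎
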